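# A term-by-term proof of the curvature bound for SYMMBK negative curvature directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the negative curvature direction that Fasano, Piermarini and Roma extract from the SYMMBK procedure within Newton–Krylov methods. Their main result bounds the curvature along this direction (when it is nonzero, and in exact arithmetic) by a fraction of the smallest eigenvalue of the Hessian restricted to the Krylov subspace. The fraction depends on a conjugate basis and on the weights given to its vectors. We derive the result from one term-by-term comparison of two sums, which covers complete and truncated runs together and needs no auxiliary lemma.

The same comparison shows that the smallest eigenvalue can be replaced by the sum of the negative ones. It also gives the best constant for a prescribed basis and prescribed weights, over all symmetric matrices that the basis diagonalizes with a prescribed set of negative entries.

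**Keywords:** Newton–Krylov methods, Negative curvature directions, Conjugate directions, Second order critical points

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable, and consider the problem

$$\min_{x\in\mathbb R^n} f(x).$$

Curvilinear linesearch methods for this problem use the iteration $x_{k+1}=x_k+\alpha_k^2d_k+\alpha_ks_k$, where $d_k$ is a Newton-type direction and $s_k$ is a direction of negative curvature. Their convergence to second order critical points requires, among other conditions, that

$$s_k^T\nabla^2f(x_k)s_k\to0\quad\Longrightarrow\quad\min\{0,\lambda_{\min}[\nabla^2f(x_k)]\}\to0. \tag{1.1}$$

The curvature along $s_k$ must therefore be compared with the smallest eigenvalue of the Hessian.

Directions built from a symmetric indefinite factorization were used by Fletcher and Freeman [6]. Moré and Sorensen [8, Lemma 4.3] bounded the curvature of such directions in terms of the condition number of the factor. Their lemma underlies the matrix-free construction of Fasano and Roma [5]. More recently, Fasano, Piermarini and Roma [3, 4] built $s_k$ as a weighted sum of conjugate directions generated by SYMMBK. Their main result is Proposition 6.1 of [3], for $n$ inner iterations, together with its extension to fewer iterations, Proposition 6.6. Our numbering and detailed comparisons refer to the report [3].

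The simplest argument we know for these bounds follows the pattern of [8]. It passes through the smallest entry $\mu_{\min}$ of the diagonalized Hessian, in three steps:

- the smallest eigenvalue is compared with $\mu_{\min}$, which is a one-sided form of Ostrowski's theorem [9];
- $\mu_{\min}$ is compared with the curvature along the weighted sum;
- the weighted sum is normalized.

In [3] the first step is carried out twice, through the inverse of the basis and through its singular value decomposition. The second step is a hypothesis on the weights, secured by an induction (Lemma 6.2 there).

Here we keep the normalization and replace the first two steps by a single direct comparison. The weighted sum minimizes the Hessian quadratic form over a box, and the box contains a ball. Thus $\mu_{\min}$ never appears, and neither does an eigenvalue estimate for congruent matrices. The separation of a quadratic over a box in diagonalizing coordinates is familiar from shape-changing trust regions [1]; see also [7] for trust regions shaped by an indefinite factorization. We have not seen it used to prove the present bounds.

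Section 2 recalls the construction of $s_k$. Section 3 contains the whole proof of the two results of [3]. Section 4, which that proof does not need, sharpens them.

We fix the outer iteration, drop the index $k$ and write $H=\nabla^2f(x_k)$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. Arithmetic is exact throughout.

## 2 Preliminaries

After $m\le n$ Lanczos iterations, SYMMBK provides $Q\in\mathbb R^{n\times m}$ with orthonormal columns and a factorization $Q^THQ=SBS^T$. Here $S$ is unit lower triangular and $B$ is symmetric and block diagonal. Write $B=XDX^T$, with $X$ orthogonal and $D=\operatorname{diag}(\mu_1,\dots,\mu_m)$, and set

$$W=SX,\qquad T=Q^THQ=WDW^T,\qquad G=QW^{-T}. \tag{2.1}$$

Since $W$ is nonsingular,

$$\operatorname{rank}G=m,\qquad G^THG=D. \tag{2.2}$$

Section 3 uses nothing about SYMMBK beyond (2.2). The extreme singular values of $G$ satisfy

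$$\sigma_{\min}\|v\|\le\|Gv\|\le\sigma_{\max}\|v\|,\qquad v\in\mathbb R^m,$$

and we put $\kappa=\sigma_{\max}/\sigma_{\min}$.

Let $J=\{j:\mu_j<0\}$ and $p=|J|$. Given weights $a\in\mathbb R^m$ with $a_j=0$ for $j\notin J$, the direction of [3] is

$$s=\frac{z}{\|z\|},\qquad z=Ga. \tag{2.3}$$

As in [3], this definition presupposes $z\ne0$, and hence $J\neq\emptyset$. Finally, let

$$\underline a=\min_{j\in J}|a_j|,\qquad \overline a=\max_{j\in J}|a_j|,\qquad \theta=\min\{u^THu:\ u\in\operatorname{range}G,\ \|u\|=1\}.$$

The number $\theta$ is the quantity $\lambda^{(k)}_{\min}$ defined in [3, (6.12)]. It equals $\lambda_{\min}[H]$ when $m=n$.

## 3 Bounding the curvature along $s$

**Proposition 3.1.** *Let $H\in\mathbb R^{n\times n}$ be symmetric, with $N$ negative eigenvalues counted with multiplicity. Let $G$ satisfy (2.2), and let $s$ be given by (2.3) with $z\neq0$. Then $\theta<0$, $p\le\min\{m,N\}$, and*

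$$s^THs\le\frac1{p\,\kappa^2}\,\frac{\underline a^2}{\overline a^2}\,\theta. \tag{3.1}$$

*In particular,*

$$s^THs\le\frac1{N\kappa^2}\,\frac{\underline a^2}{\overline a^2}\,\lambda_{\min}[H]\qquad\text{if } m=n, \tag{3.2}$$

$$s^THs\le\frac1m\left(\frac{\sigma_{\min}}{\sigma_{\max}}\right)^2\frac{\underline a^2}{\overline a^2}\,\theta\qquad\text{for any } m\le n. \tag{3.3}$$

*Proof.* Let $Gv$ be a unit vector attaining $\theta$, and put $r=\underline a\,\sigma_{\min}$. Since $\sigma_{\min}|v_j|\le\|Gv\|=1$, we have $r|v_j|\le|a_j|$ whenever $\mu_j<0$. For the other indices $a_j=0$ and $\mu_j\ge0$. Hence, term by term,

$$z^THz=\sum_{j=1}^m\mu_ja_j^2\ \le\ \sum_{j=1}^m\mu_j(rv_j)^2=r^2\theta. \tag{3.4}$$

The first sum is negative, so $\theta\le s^THs<0$. Dividing (3.4) by $\|z\|^2$ and using $\|z\|^2\le p\,\overline a^2\sigma_{\max}^2$ gives (3.1).

It remains to count. Clearly $p\le m$. The quadratic form of $H$ is negative definite on the $p$-dimensional span of the columns of $G$ indexed by $J$. This span therefore meets the $(n-N)$-dimensional span of the eigenvectors with nonnegative eigenvalues only at $0$, so $p\le N$. Since $\theta<0$, we may replace $p$ in (3.1) by $N$ or by $m$. □

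Inequalities (3.2) and (3.3) are Propositions 6.1 and 6.6 of [3], with the same constants.

**Observation 3.2.** Both propositions in [3] also assume that $\sum_{j\in J}a_j^2\mu_j\le\underline a^2\mu_{\min}$, which is condition (6.2) there. We did not use it. In fact it holds for all weights, as one sees by keeping only the term with $\mu_j=\mu_{\min}$. The rule for updating the weights in [3, Lemma 6.2] can thus be omitted.

**Observation 3.3.** If $m=n$ and $H$ has a negative eigenvalue, then $0>\theta=\sum_j\mu_jv_j^2$, so $J\ne\emptyset$. Suppose that $m=n$ at every outer iteration, and that $s_k=0$ only when $J=\emptyset$. If $\kappa$ and $\overline a/\underline a$ stay bounded, then (3.2) yields (1.1). For $m<n$ only $\theta$ is controlled, and $J$ may be empty although $H$ is indefinite. An example is $H=\operatorname{diag}(1,-1)$ with $G=(1,0)^T$.

## 4 Further consequences of the comparison

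The proof of (3.4) shows that $z$ minimizes $u^THu$ over the box

$$\{Gv:\ |v_j|\le|a_j|\ \text{ for all } j\in J\},$$

which is unbounded in the coordinates outside $J$. It also shows that this box contains the ball of $\operatorname{range}G$ with centre $0$ and radius $r$.

The largest such ball is easy to find. Let $w_1,\dots,w_m$ be the columns of $W$. By (2.1), $Gv=Qy$ exactly when $v_j=w_j^Ty$ for all $j$, so the largest radius is

$$r_*=\min_{j\in J}\frac{|a_j|}{\|w_j\|}.$$

Since $\|w_j\|\le\|W\|=1/\sigma_{\min}$, we have $r_*\ge r$.

Let $\Theta$ be the sum of the negative eigenvalues of $T$, counted with multiplicity. The smallest eigenvalue of $T$ is $\theta$, so $\Theta\le\theta<0$ when $J\ne\emptyset$. For $m=n$, $\Theta$ is the sum of the negative eigenvalues of $H$. To reach $\Theta$ we sum over orthonormal vectors, as in the usual proof of Ky Fan's principle [2].

**Proposition 4.1.** *Let (2.1) hold, and let $s$ be given by (2.3) with $z\ne0$. Then*

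$$s^THs\ \le\ \frac{r_*^2}{\|z\|^2}\,\Theta\ \le\ \frac1{p\,\kappa^2}\,\frac{\underline a^2}{\overline a^2}\,\Theta. \tag{4.1}$$

*Proof.* Let $y_1,\dots,y_q$ be orthonormal eigenvectors for all the negative eigenvalues of $T$, and put $t_j=\sum_i(w_j^Ty_i)^2$. Bessel's inequality gives $0\le t_j\le\|w_j\|^2$, so $r_*^2t_j\le a_j^2$ for $j\in J$. Term by term, as in (3.4),

$$z^THz=\sum_{j=1}^m\mu_ja_j^2\le r_*^2\sum_{j=1}^m\mu_jt_j=r_*^2\sum_{i=1}^q y_i^TWDW^Ty_i=r_*^2\,\Theta.$$

Divide by $\|z\|^2$, and use $r_*\ge\underline a\,\sigma_{\min}$, $\|z\|^2\le p\,\overline a^2\sigma_{\max}^2$ and $\Theta<0$. □

The gain over (3.2) can be a factor $n$. For $H=-I$, $Q=W=I$ and unit weights, (3.2) gives $s^THs\le-1/n$, while (4.1) gives the exact value $-1$. Moreover, the first constant in (4.1) cannot be improved, even if $\Theta$ is replaced by $\theta$.

**Proposition 4.2.** *Fix $Q$ with orthonormal columns, a nonsingular $W$, a nonempty set $J\subseteq\{1,\dots,m\}$ and a nonzero vector $a$ vanishing outside $J$. Let $G=QW^{-T}$, and let $\mathcal H$ be the set of symmetric matrices $H$ such that $G^THG$ is diagonal with negative entries exactly at the indices in $J$. Then*

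$$\inf_{H\in\mathcal H}\frac{s^THs}{\theta}=\inf_{H\in\mathcal H}\frac{s^THs}{\Theta}=\frac{r_*^2}{\|z\|^2}.$$

*Proof.* Every $H\in\mathcal H$ satisfies (2.1) with $D=G^THG$. Hence (4.1) and $\Theta\le\theta<0$ give

$$\frac{s^THs}{\theta}\ge\frac{s^THs}{\Theta}\ge\frac{r_*^2}{\|z\|^2}.$$

Conversely, let $\ell\in J$ attain the minimum defining $r_*$. For $\varepsilon>0$ take $\mu_\ell=-1$, $\mu_j=-\varepsilon$ for $j\in J\setminus\{\ell\}$, and $\mu_j=\varepsilon$ for $j\notin J$. Then $H=QWDW^TQ^T$ belongs to $\mathcal H$. As $\varepsilon\to0$ we have $T\to-w_\ell w_\ell^T$, so $\theta\to-\|w_\ell\|^2$, while $z^THz\to-a_\ell^2$. Therefore $s^THs/\theta\to r_*^2/\|z\|^2$. □

This optimality concerns the whole class $\mathcal H$. It does not exclude better bounds that exploit the Lanczos recurrence or a particular pivoting rule.
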